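# A Monotone Smoothing Technique for Solving Weighted Ranking Linear Programs in Almost-Linear Time on Tall Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pairwise ranking leads to a linear program with one dense row for each preference. With $n$ items, $d$ features and $m$ explicitly listed preferences, the input consists of $O(m+nd)$ numbers, whereas the constraint matrix has $md$ entries. We give a randomized algorithm that solves this program over a bounded box, to additive accuracy $\epsilon$, in $(m+nd)\,2^{O(\sqrt{\log d})}+d^{O(1)}$ arithmetic operations, up to factors polylogarithmic in the size and magnitude of the data and in $1/\epsilon$. The preference graph, its nonnegative weights and its margins are arbitrary. The bound is almost linear in the input size once that size exceeds a fixed power of $d$. The method follows a smoothing path on which the scale of every residual, measured relative to the smoothing parameter, can only grow. This reduces the tracking of all residuals to a graph problem with edge deletions only.

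**Keywords:** smoothing technique, large-scale linear programming, ranking, interior-point methods, dynamic graph algorithms

## 1 Introduction

Let $X_1,\dots,X_n\in\Re^d$ be feature vectors, and let $E$ be a list of $m$ ordered pairs of items, called edges. We consider the problem

$$
\min_{x\in B}\quad g(x)+\sum_{e=(u,v)\in E} w_e\big((X_u-X_v)^Tx-b_e\big)^+ , \tag{P}
$$

where $w\ge0$, $B$ is a box and $g$ is a convex regularizer. For linear $g$ this is a linear program (LP) whose matrix $A$ has the rows $a_e:=X_u-X_v$.

Problem (P) contains the ranking LP of Ataman et al. (2006), which motivated the smoothing method of Chen and Burer (2011). Its difficulty is that $A$ is much larger than the data from which it is made. Chen and Burer apply the technique of Nesterov (2005), which needs only products with $A$ and $A^T$, but the number of products grows like $1/\epsilon$. We ask whether (P) can be solved to high accuracy in about the time needed to read $X$ and the weights.

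For linear $g$, the best high-accuracy bounds that we know come from two methods. We suppress logarithmic factors. The algorithm of van den Brand et al. (2021) takes time $md+d^{2.5}$, which is linear in the size of $A$. The method of Lee and Sidford (2014) takes $\sqrt d$ iterations, which gives time $\sqrt d\,(m+nd)+d^{O(1)}$ when $A$ is kept in factored form. Both lose a factor of at least $\sqrt d$ when $m\ge nd$. Almost-linear time is known when the $X_u$ are the coordinate vectors, because (P) is then dual to minimum-cost flow (Chen et al., 2022). When all label-ordered pairs have equal weight, sorting accelerates each subgradient evaluation (Joachims, 2006; Airola et al., 2011), but this does not apply to general weights.

**Assumption 1.0.1.** *We have $d\ge2$, $U\ge2$ and $B\subseteq[-U,U]^d$. The numbers $w_e$, $|b_e|$ and $\|X_u\|_\infty$ are at most $U$. The function $g$ is convex and $U$-Lipschitz on $\Re^d$, and its value and a subgradient can be computed in $d^{O(1)}$ operations.*

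**Theorem 1.0.1.** *Let Assumption 1.0.1 hold, let $0<\epsilon<1$, and put $L:=\log(mndU/\epsilon)$. A randomized algorithm returns, with probability at least $0.99$, a point of $B$ whose value in (P) is within $\epsilon$ of the optimum. It uses*

$$
(m+nd)\,2^{O(\sqrt{\log d})}L^{O(1)}+(dL)^{O(1)}
$$

*arithmetic operations. All implied constants are absolute.*

The exponent in the additive term is large, and we have not tried to reduce it. The theorem therefore concerns tall data and gives no improvement for a full kernel matrix, where $d=n$.

The obstacle is that evaluating one residual costs $d$ operations, so we can afford only about $n+m/d$ evaluations. Most residuals must be inferred from other residuals along short paths in the graph. On an ordinary central path, edges can become tight and slack repeatedly, and such paths would need constant repair. We modify the smoothing so that the accuracy required of an edge, relative to the smoothing parameter, never becomes more demanding. As with the dynamic bound of Chen and Burer, the parameters are changed during the run, at moments when the change does no harm.

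Several ingredients are borrowed. Heavy-hitter sketches, dyadic updates and expander-based detection were used in interior-point methods by van den Brand et al. (2020a,b), following the lazy updates of Cohen et al. (2019). Barrier weights that increase during the run appear in Mądry (2013). Our hierarchy of centers follows Thorup and Zwick (2005), and random choices that survive edge deletions are used by Baswana et al. (2012). The usual central path is monotone up to a factor of the number of constraints (Vavasis and Ye, 1996), which is too weak for our purpose.

Section 2 collects the results that we quote. Section 3 defines the smoothing path and the algorithm, taking two subroutines for granted. Section 4 supplies them and proves the theorem. Section 5 gives applications.

## 2 Tools

### 2.1 Notation and terminology

We write $\kappa$ for any quantity bounded by $2^{O(\sqrt{\log d})}L^{O(1)}$. Its value may change from line to line. "With high probability" means with probability $1-n^{-C}$ for a constant $C$ of our choice. A Euclidean seminorm is given by a positive semidefinite matrix. Distances and walks in graphs ignore the orientation of edges.

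### 2.2 Three known results

**Theorem 2.2.1** (Larsen et al. (2016))**.** *For $k\le N$ there is a random linear map $S$ on $\Re^N$, with $k\,\mathrm{polylog}\,N$ rows and $\mathrm{polylog}\,N$ nonzeros per column, that has the following property for each fixed $z$. With probability $1-N^{-C}$, one obtains from $Sz$, in time $k\,\mathrm{polylog}\,N$, a list of $O(k)$ indices containing every $i$ with $z_i^2>\|z'\|_2^2/k$. Here $z'$ is $z$ without its $k$ entries of largest magnitude.*

**Theorem 2.2.2** (Bernstein et al. (2022))**.** *Let a simple graph on at most $N$ nodes undergo adaptively chosen edge insertions and deletions. With probability $1-N^{-C}$, one can maintain, in amortized time $\mathrm{polylog}\,N$, a partition of its edges into subgraphs of conductance at least $1/\mathrm{polylog}\,N$, with each node in $\mathrm{polylog}\,N$ subgraphs.*

**Theorem 2.2.3** ($\ell_1$ Lewis weights; Cohen and Peng (2015))**.** *Given $v_1,\dots,v_k\in\Re^d$, one can compute in $k(d\log 2k)^{O(1)}$ operations a Euclidean seminorm and numbers $\chi_i\ge0$ with $\sum_i\chi_i=O(d)$ such that, for all $\Delta$,*

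$$
\|\Delta\|\le\sum_i|v_i^T\Delta|,\qquad |v_i^T\Delta|\le\chi_i\|\Delta\|.
$$

We also use the ellipsoid method with approximate function evaluations (Grötschel et al., 1988).

## 3 A Monotone Smoothing Technique

### 3.1 Reformulation

Delete the edges whose weights are so small that together they change the objective on $B$ by less than $\epsilon/4$. Write $z^+=(|z|+z)/2$ and absorb the linear parts in $g$, at a cost of $O(m+nd)$. Subtract from $g$ a lower bound valid on $B$, and replace the result by its positive part.

For each side $[l_j,u_j]$ of $B$, add the term $c_0(|x_j-l_j|+|x_j-u_j|)$. These $2d$ *box edges* join new nodes, whose features are the coordinate vectors, to a node with feature vector zero. Their sum is constant on $B$. For large enough $c_0=e^{O(L)}$, projecting a point onto $B$ does not increase the objective. It remains to minimize, over $\Re^d$,

$$
f(x):=g(x)+\sum_e c_e|z_e(x)|,\qquad z_e(x):=a_e^Tx-b_e. \tag{NS}
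$$

Here $g\ge0$ is $e^{O(L)}$-Lipschitz and $e^{-O(L)}\le c_e\le e^{O(L)}$. Let $f^*$ be the optimal value.

Split each node into copies of degree at most $d$ that share its feature vector. This leaves $O(n+m/d+d)$ nodes. Add isolated nodes until their number, again called $n$, is at least $(dL)^{C_0}$. The constant $C_0$ is chosen last. Now

$$
m\le nd,\qquad \log n=O(L),
$$

and it suffices to solve (NS) in $\kappa nd$ operations. Put $\iota:=n^{-2/3}$.

### 3.2 Specifications

Give each edge a variable $\xi_e$ and two *rows* $i=(e,\pm)$, with slacks $s_{e,\pm}:=\xi_e\pm z_e(x)>0$. Let

$$
\Gamma(x,\xi):=g(x)+\sum_ec_e\xi_e-f^*\ge f(x)-f^*.
$$

Each edge has a *barrier weight* $\beta_e>0$, shared by its rows, and each row has a *guard* $r_i\ge0$. The smoothed objective is

$$
\Psi(x,\xi):=\frac{\Gamma(x,\xi)}{\mu}-\sum_i\beta_i\ln\frac{s_i}{\mu}+\frac1q\sum_i\tau_i,\qquad \tau_i:=\Big(\frac{\mu r_i}{s_i}\Big)^q. \tag{1}
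$$

The integer $q$ is a large constant multiple of $L$, and $\delta:=1/(100q)$. The unknown $f^*$ contributes only a constant. Minimizing over $\xi$ gives

$$
F(x)=\frac{g(x)-f^*}{\mu}+\sum_e\phi_e(z_e(x))
$$

with convex functions $\phi_e$. At the minimizing $\xi$, the numbers $y_i:=(\beta_i+\tau_i)/s_i$ satisfy

$$
y_{e,+}+y_{e,-}=c_e/\mu,\qquad \phi_e'=y_{e,-}-y_{e,+}. \tag{2}
$$

At a minimizer of $\Psi$, the optimality conditions and the convexity of $g$ give

$$
\sum_iy_i(s_i'-s_i)\le(\Gamma'-\Gamma)/\mu \tag{3}
$$

for every other point, with slacks $s'$ and gap $\Gamma'$.

**Periods.** The run has $O(L)$ periods, each with *ticks* $t=0,\dots,T$. Here $T=(dL)^{O(1)}$ is a power of two. Within a period $\mu_t=\sigma^t$, where $\sigma:=2^{-1/T}$. At its end we change units: $x,\xi,b$ and $\mu$ are doubled, and $g$ becomes $2g(\cdot/2)$. This leaves (1) unchanged, and tick $T$ becomes tick $0$ of the next period. We write $\Psi_t,F_t$ for the functions at tick $t$, and $x_t$ for the exact minimizer of $F_t$.

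**Weights.** Initially $\beta_e=1/d$ on box edges and $\beta_e=1/(nd)$ on the others. Weights increase only through *ramps*. A ramp has a starting tick $t_0$, a duration $J$ and a vector $\nu\ge0$ with $\|\nu\|_1\le1$. At tick $t$ it contributes

$$
\big(\min\{(t-t_0)^+,J\}/T\big)^2\,\nu
$$

to $\beta$, with time counted across periods. In Section 4, $O(\log T)$ ramps are growing at any time, and the ramps of one period have total final mass at most $3$. Hence

$$
\|\beta\|_1=O(L),\qquad \sum_e\Big(\sqrt{\beta_e(t+1)}-\sqrt{\beta_e(t)}\Big)^2=O(L/T^2). \tag{4}
$$

The second bound is the triangle inequality, since $\sqrt{\beta_e}$ is the Euclidean norm of the square roots of its contributions.

**Lengths.** Each edge has a nondecreasing *length* $\ell_e$. Initially $\ell_e=\max\{\iota,\beta_e\}/c_e$, and all guards are zero. Lengths and guards change in only two ways.

1. When $\beta_e$ increases, we set $\ell_e\leftarrow\max\{\ell_e,\beta_e/c_e\}$.
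2. A *doubling* on side $\pi\in\{\pm1\}$ sets $\ell_e\leftarrow2\ell_e$ and then $r_{e,\pi}\leftarrow\ell_e/4$.

A doubling at tick $t$ first affects $\Psi_{t+1}$. It is *legal* if $\pi z_e(x_t)\ge\ell_e/2$ for the new length. Since $s_{e,\pi}\ge2\pi z_e$, the new guard then has $\tau_{e,\pi}\le4^{-q}$ at the minimizer of $\Psi_t$.

Guards are never lowered. The next lemma shows that they nevertheless do not obstruct convergence.

**Lemma 3.2.1.** *If all earlier doublings were legal, then at the minimizer of $\Psi_t$,*

$$
\Gamma=O(L^2),\qquad \sum_i(\beta_i+\tau_i)=O(L^3),
$$

*and all slacks and lengths lie between $e^{-O(L)}$ and $e^{O(L)}$. Every $x$ with $F_t(x)\le\min F_t+1$ has $f(x)-f^*=O(L^2)$ in the current units.*

*Proof.* By (2), $s_i/\mu\ge\beta_e/c_e\ge e^{-O(L)}$ at a minimizer. Let $x^*$ solve (NS), and put $\xi_e^*:=|z_e(x^*)|$. Consider the point $\sigma(x_t,\xi_t)+(1-\sigma)(x^*,\xi^*)$. Its gap is at most $\sigma\Gamma$, and its slacks are at least $\sigma s_i$. Since $\mu_{t+1}=\sigma\mu_t$, substituting it in (1) gives

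$$
\min\Psi_{t+1}\le\min\Psi_t+O(L)\,\|\beta(t+1)-\beta(t)\|_1+2m\,4^{-q}.
$$

We choose the initial units, by a factor $e^{O(L)}$, so that $f(0)\le1$. The point $x=0$, $\xi_e=|b_e|+\beta_e/c_e$ then has value $O(L)$. Thus $\min\Psi_t\le O(L^2)$ throughout.

At any point, $s_i\le2(f^*+\Gamma)/c_e\le e^{O(L)}(1+\Gamma)$. By (4),

$$
\Psi\ge\frac{\Gamma}{2\mu}+\frac1q\sum_i\tau_i-O(L^2).
$$

This gives the bounds on gaps, on $\sum_i\tau_i$ and on slacks. The bound on lengths follows from legality. The constants in the range $e^{\pm O(L)}$ do not depend on $q$. □

Using the current weights and lengths, define

$$
\|\Delta\|_t^2:=\sum_e\beta_e\Big(\frac{a_e^T\Delta}{\ell_e}\Big)^2,\qquad N_t(\Delta):=\sum_e\beta_e\frac{|a_e^T\Delta|}{\ell_e}.
$$

Section 4.3 provides, for each period, an explicit Euclidean norm $\|\cdot\|_Q$ such that throughout the period

$$
\max_e\frac{|a_e^T\Delta|}{\ell_e(0)}\le\|\Delta\|_Q\le D\,\|\Delta\|_t. \tag{Q}
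$$

Here $\ell_e(0)$ is the length after tick $0$, and $D=(dL)^{O(1)}$ does not depend on $T$. We take $T$ to be at least a large constant times $DL^4$.

**Lemma 3.2.2.** *Suppose that all doublings are legal, that (Q) holds, and that $|z_e(x_t)|\le3\ell_e$ for all $e$. Then:*

*(i) at the minimizer of $\Psi_t$, $s_{e,\pm}\le10\ell_e$;*

*(ii) $F_t(x)\le\min F_t+n^{-1/20}$ implies $\|x-x_t\|_Q\le1/T$;*

*(iii) $\|x_{t+1}-x_t\|_t=O(L^2/T)$.*

*Proof.* By (2), one row of $e$ has $y_i\ge c_e/(2\mu)$. Either $s_i\le2r_i$, or $\tau_i\le2^{-q}\le\beta_e$ and $s_i\le4\beta_e/c_e$. In both cases $s_i\le4\ell_e$. The other slack differs from it by at most $6\ell_e$. This proves (i).

Next consider a point $(x_t+\Delta,\xi')$ whose slack ratios $u_i:=s_i'/s_i$ satisfy

$$
\sum_i\beta_i\frac{(u_i-1)^2}{\max\{1,u_i\}}\le\zeta<\frac1{200D^2}. \tag{5}
$$

We claim that $\|\Delta\|_t^2\le200\zeta$. Let $\psi(z):=z^2/(1+|z|)$. By (i), $|a_e^T\Delta|\le10\ell_e\max_\pm|u_{e,\pm}-1|$, so

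$$
\sum_e\beta_e\,\psi(a_e^T\Delta/\ell_e)\le100\zeta.
$$

Shrinking $\Delta$ preserves this inequality. When $\|\Delta\|_Q\le1$, its left side is at least $\|\Delta\|_t^2/2\ge\|\Delta\|_Q^2/(2D^2)$. Hence $\|\Delta\|_Q<1$, and the claim follows.

Each term of (1) is convex, so $\Psi_t-\min\Psi_t\ge\sum_i\beta_i(u_i-1-\ln u_i)$. This is at least half the left side of (5). Since $n$ is large, the claim gives (ii).

For (iii), let primes refer to tick $t+1$. Apply (3) at both minimizers, multiply the second inequality by $\sigma$, and add. This gives $\sum_i(y_i-\sigma y_i')(s_i'-s_i)\le0$. Put

$$
\hat\tau_i:=(\mu r_i'/s_i)^q,\qquad A_i:=\sqrt{\beta_iu_i}-\sqrt{\sigma\beta_i'/u_i},\qquad H_i:=\sqrt{\beta_i}-\sqrt{\sigma\beta_i'}.
$$

The inequality becomes

$$
\sum_i(A_i^2-H_i^2)+\sum_i\hat\tau_i\big(1-(\sigma/u_i)^{q+1}\big)(u_i-1)\le\sum_i(\hat\tau_i-\tau_i)(u_i-1).
$$

Legality gives $0\le\hat\tau_i-\tau_i\le4^{-q}$, so the right side is at most $T^{-2}$ by Lemma 3.2.1. A term of the second sum is negative only when $\sigma<u_i<1$, and it is then at least $-(q+1)(1-\sigma)^2\hat\tau_i$. By (4) and Lemma 3.2.1,

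$$
\sum_i(A_i^2+H_i^2)=O(L^4/T^2).
$$

Finally, $\sqrt{\beta_i}(u_i-1)=\sqrt{u_i}A_i-H_i$. Thus (5) holds with $\zeta=O(L^4/T^2)$. □

### 3.3 Algorithm

The algorithm keeps a point $\tilde x_t$, with $O(L)$ bits per coordinate, and residual estimates $\tilde z_e$. They satisfy

$$
F_t(\tilde x_t)\le\min F_t+n^{-1/20}, \tag{6}
$$

$$
|\tilde z_e-z_e(\tilde x_t)|\le\delta\ell_e\quad\text{for all }e. \tag{7}
$$

An edge is *settled* once it has been doubled, and $\pi_e$ denotes the side of its first doubling. An edge becomes *listed*, permanently, in either of two cases. The first is that its weight would exceed $\iota/q$ on completion of the ramps started so far. The second is that it is settled and

$$
2\pi_e\tilde z_e\le\mu\, r_{e,\pi_e}\,\iota^{-1/q}. \tag{8}
$$

Listed edges are evaluated individually, and the others are sampled.

Put $p_e:=\pi_ec_e$ if $e$ is settled after tick $0$ of the current period, and $p_e:=0$ otherwise. The vector $\sum_ep_ea_e$ is computed once per period in $O(nd)$ operations. With the parameters of tick $t$, define

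$$
\rho_e(\Delta):=\phi_e\big(z_e(\tilde x_{t-1}+\Delta)\big)-\phi_e\big(z_e(\tilde x_{t-1})\big)-p_ea_e^T\Delta/\mu.
$$

Up to a constant,

$$
F_t(\tilde x_{t-1}+\Delta)=\frac1\mu\Big(g(\tilde x_{t-1}+\Delta)+\sum_ep_ea_e^T\Delta\Big)+\sum_e\rho_e(\Delta).
$$

The *model* keeps each unlisted $\rho_e$ independently with probability $n^{-1/6}$ and multiplies it by $n^{1/6}$. All other terms are kept exactly.

**Algorithm 1** (one period)

1. Compute $\tilde z_e=z_e(\tilde x_0)$ for all edges, and apply step 2(d) to all edges. Compute $\sum_ep_ea_e$ and build the structure of Section 4.1.
2. For $t=1,\dots,T$, do the following, omitting (c)–(e) when $t=T$.
   - (a) Register the ramps that start at tick $t-1$. Update the list, $\mu$ and $\beta$, and enforce $\ell_e\ge\beta_e/c_e$.
   - (b) Obtain $\tilde x_t$ by minimizing a fresh model over $\|\Delta\|_Q\le\delta$, to accuracy $1/n$.
   - (c) Restore (7) as in Section 4.2.
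   - (d) For each edge whose estimate changed, apply test (8). Then, while $|\tilde z_e|>2\ell_e$, double $e$ on the side $\operatorname{sign}\tilde z_e$.
   - (e) Pass the new lengths to the structure of Section 4.1.
3. Change units and adopt the norm prepared in Section 4.3.

The weight of an unlisted edge is evaluated only on demand, from the ramps that contain it. Such a weight never affects the length of the edge.

**Lemma 3.3.1.** *As long as (Q), (6), (7) and the hypotheses of Lemma 3.2.2 hold, at most $n^{2/3}(dL)^{O(1)}$ edges are listed. For each unlisted edge, $\rho_e$ is $O(\iota)$-Lipschitz in $\|\cdot\|_Q$ on the ball $\|\Delta\|_Q\le\delta$.*

*Proof.* By (4), $O(qL/\iota)$ edges are listed because of their weight. Consider an unlisted settled edge, and write $\pi=\pi_e$ and $r=r_{e,\pi}$. Inequality (8) is false just after a doubling, and a decrease of $\mu$ cannot make it true. It is therefore false for as long as the edge is unlisted. In particular $\pi\tilde z_e>0$, so $r_{e,-\pi}=0$ and $\ell_e=4r$.

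Suppose that (8) lists this edge at tick $t$. At the minimizer, $|z_e(x_t)-\tilde z_e|\le2\delta\ell_e$. Also $s_{e,\pi}\ge\mu r/2$, because $\tau_{e,\pi}\le2^q$. If $y_{e,\pi}\ge c_e/(2\mu)$, then

$$
\beta_e+\tau_{e,\pi}\ge c_er/4\ge\iota/16.
$$

Otherwise $s_{e,-\pi}\le2\mu\beta_e/c_e\le8\mu r/q$. In that case

$$
s_{e,\pi}=2\pi z_e+s_{e,-\pi}\le\mu r\,\iota^{-1/q}(1+9/q),
$$

so $\tau_{e,\pi}\ge e^{-9}\iota$. By Lemma 3.2.1, $O(L^3/\iota)$ edges are listed in this way per tick.

For the second claim, first let $p_e=0$. Then $\ell_e(0)=\iota/c_e$ and $|\phi_e'|\le2c_e$, so (Q) gives the bound. Now let $p_e\ne0$. Since (8) is false, on the whole ball we have

$$
s_{e,\pi}\ge2\pi z_e\ge\mu r\,\iota^{-1/q}(1-32\delta).
$$

Hence $\tau_{e,\pi}\le2\iota$. By (2), $|\phi_e'-p_e/\mu|=2y_{e,\pi}=O(\iota/\ell_e)$, and (Q) applies again. □

**Lemma 3.3.2.** *Consider at most $nd$ functions that vanish at $0$ and are $O(\iota)$-Lipschitz on a $\|\cdot\|_Q$-ball about $0$ of radius at most $1$. With high probability, sampling as above changes their sum by $O(dLn^{-1/12})$, uniformly on the ball.*

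*Proof.* At a fixed point, each sampled term is $O(n^{-1/2})$, and the variance of the sum is $O(dn^{-1/6})$. Apply Bernstein's inequality on an $n^{-3}$-net, which has $e^{O(dL)}$ points. The Lipschitz bound extends the estimate to the ball. □

**Proposition 3.3.1.** *Suppose that (Q) and (7) are provided. With high probability, all doublings are legal, and (6) and $|z_e(x_t)|\le3\ell_e$ hold after every tick. Moreover,*

$$
\|\tilde x_{t+1}-\tilde x_t\|_t=O(L^2/T). \tag{9}
$$

*All executions of step 2(b) together take $O(n)$ operations.*

*Proof.* Start with $\tilde x_0=0$ and $\|\Delta\|_Q=dc_0\|\Delta\|_2$. Let $F^\circ$ be the sum of the box terms of $F_0$ with their offsets set to zero. It is even and convex, and the growth inequality in the proof of Lemma 3.2.2 shows that $F^\circ-F^\circ(0)=\Omega(d^{-2})$ on the unit sphere of $\|\cdot\|_Q$. Choose $c_0$ large, and then choose the initial units, so that $|b_e|\le\ell_e$ and $F_0-F^\circ$ varies by at most $1/n$ on the unit ball. Factors $e^{O(L)}$ suffice. Then $x_0$ lies in that ball, and the assertions hold initially.

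Suppose that they hold after tick $t$. Lemma 3.2.2 and the choice of $T$ give $\|x_{t+1}-\tilde x_t\|_Q\le\delta/2$. Lemmas 3.3.1 and 3.3.2 then give (6) at tick $t+1$. Since $|\tilde z_e|\le2\ell_e$ after step (d), we also have $|z_e(x_{t+1})|\le3\ell_e$.

Lemma 3.2.2(ii) now gives $\|\tilde x_{t+1}-x_{t+1}\|_Q\le1/T$. Together with (7), this makes the new doublings legal. It also gives (9), because $\|\cdot\|_t\le O(\sqrt L)\|\cdot\|_Q$. A change of units only doubles the error $1/T$. The doublings of step 1 are therefore legal too, and they restore $|z_e(x_0)|\le3\ell_e$.

A model has $n^{5/6}(dL)^{O(1)}$ terms, each evaluated by bisection on $\xi_e$. The ellipsoid method needs $(dL)^{O(1)}$ evaluations, and there are $(dL)^{O(1)}$ ticks. The total is $O(n)$ when $C_0$ is large. □

## 4 Speeding Up the Iterations

Computing all residuals at every tick would cost $Tnd$ operations per period. We now maintain (7) and (Q) in $\kappa nd$ operations per period. Each period uses fresh random choices, and we condition on the state at its start.

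### 4.1 Links

Put $h:=\lceil\sqrt{\log d}\,\rceil$ and $k_i:=4^i$, so that $9^h$, $k_h$ and $T^{1/h}$ are at most $\kappa$. Let $Z_0$ be the set of all nodes. For $1\le i\le h$, let $Z_i$ contain each node independently with probability $T^{-i/h}$. With high probability, $|Z_i|\le2nT^{-i/h}$.

We build one structure for each of the $O(L)$ powers of two $\lambda$ in the range of the lengths. It *serves* the edges with $\lambda/2<\ell_e\le\lambda$. It uses the graphs

$$
G_i:=\{e:\ell_e\le9^i\lambda\},\qquad 0\le i\le h+1,
$$

which only lose edges.

The structure has *targets*, each a set of nodes with a level. The set $Z_h$ is a target of level $h$ from the start. A node $c\in Z_i$, $i<h$, is examined once, when its $G_{i+1}$-distance from $Z_{i+1}$ first exceeds $3k_i$. Let

$$
S_i:=C_1L\,T^{(i+1)/h},
$$

where $C_1$ is a large constant. If the $G_i$-ball of radius $k_i$ about $c$ then has at most $S_i$ nodes, $\{c\}$ becomes a target of level $i$. Otherwise $c$ is *discarded* at that level.

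Every node $u$ within $G_i$-distance $k_i$ of a level-$i$ target $Y$ holds a *link* to $Y$. A link is a random walk in $G_i$, of at most $k_i$ edges, from $u$ to some $c\in Y$. If $W$ such walks are available, each is drawn with probability at least $1/(3W)$. The link dies when one of its edges leaves $G_{i+1}$, and it is then replaced if a walk is still available. Its *value* on $\Delta$ is $(X_u-X_c)^T\Delta/\lambda$. While it lives,

$$
|\text{value}|\le9^{h+1}\sum_{e\in\text{walk}}|a_e^T\Delta|/\ell_e. \tag{10}
$$

A served edge is *local* if its ends hold links to a common target of level less than $h$. Failing that, it is *remote* if both ends hold links to $Z_h$. Otherwise it is an *orphan*.

**Lemma 4.1.1.** *With high probability, a period creates at most $\kappa n$ links and never has more than $n/T$ orphans. The links and the classification of edges are maintained in $\kappa nd$ operations.*

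*Proof.* The lengths depend on the random choices, so we first limit this dependence. Let $\bar\ell_e(t)$ be the maximum of three numbers: $\ell_e(0)$, the ratio $\beta_e(t)/c_e$ rounded down to a power of two, and $\max_{t'\le t}|z_e(\tilde x_{t'})|$. The update rules and (7) give

$$
\bar\ell_e/3\le\ell_e\le3\bar\ell_e.
$$

Call the collection of all $\bar\ell_e(t)$ the *history*. It is determined by the $T$ rounded iterates and by the rounded ratios of the $O(L/\iota)$ edges whose weights exceed $\iota$. There are therefore at most $\exp(\kappa n^{2/3})$ histories. The graphs $\bar G_i:=\{e:\bar\ell_e\le3\cdot9^i\lambda\}$ depend only on the history, and

$$
G_i\subseteq\bar G_i\subseteq G_{i+1}. \tag{11}
$$

*Links.* Since $|Z_i|S_i\le\kappa n$, at most $\kappa n$ node–target pairs ever have a link. Fix a history, and say that a level-$i$ walk expires when it leaves $\bar G_i$. Call a draw *good* if at least half of the available walks expire no later than the drawn one. Given the past, a draw is good with probability at least $1/6$. By Azuma's inequality, the probability that $S$ draws occur and fewer than $S/12$ of them are good is $e^{-\Omega(S)}$. For $S\ge n$ we may take a union bound over all histories.

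For the true history, (11) shows that when a good link dies, the number of available walks has at least halved since it was drawn. That number is initially at most $(d+1)^{k_h}$. Each node–target pair thus has $O(k_h\log d)$ good draws, and the total number of draws is at most $\kappa n$.

*Orphans.* Let $(u,v)$ be a served edge. Take the largest $i$ such that $u$ is within $G_i$-distance $k_i-1$ of some $c\in Z_i$. The index $i=0$ always qualifies. If $i=h$, both ends hold links to $Z_h$. Otherwise $u$ is at $G_{i+1}$-distance at least $4k_i$ from $Z_{i+1}$, so $c$ has been examined. If $c$ was not discarded, the edge is local. Every orphan therefore has an end in the ball of a discarded node, taken at the time of discarding.

Fix $i$, go through these balls in order of time, and select each one that is disjoint from those already selected. Suppose that $j$ are selected. Around each selected center take the $\bar G_i$-ball of radius $3k_i$ at its time of discarding, and let $V'$ be the union. Then $V'$ contains all the discarded balls, and $|V'|\ge jS_i$. By (11), it misses $Z_{i+1}$.

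The set $V'$ is determined by the history and by $j$ pairs of a node and a tick. A fixed set $V'$ misses $Z_{i+1}$ with probability at most $\exp(-|V'|T^{-(i+1)/h})$. Half of this exponent pays for the choice of the $j$ pairs, by the definition of $S_i$. A union bound over histories then gives $|V'|\le\kappa Tn^{2/3}$. Over all levels and scales, there are at most $\kappa dTn^{2/3}\le n/T$ orphans.

*Cost.* The number $W_j(u)$ of walks of at most $j$ edges from $u$ to $Y$ satisfies

$$
W_j(u)=\mathbf 1[u\in Y]+\sum_{\text{edges }uv}W_{j-1}(v),\qquad W_{-1}=0.
$$

Maintain this recursion with each nonzero result rounded down to a power of $1+1/k_h$. Each stored value is nonincreasing and changes $O(k_h^2\log d)$ times, at a cost of $O(d)$ per change. Choose successive steps of a walk in proportion to the stored values. The probabilities telescope, and each walk is drawn with probability at least $(1+1/k_h)^{-k_h}/W\ge1/(3W)$.

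The same recursion maintains the distance tests for $Z_{i+1}$. For a target $\{c\}$ it is run only inside the ball found at examination, and that search stops after $S_i+1$ nodes. The birth or death of a link affects the classification of at most $d$ edges. The total cost is $\kappa nd$. □

We next use the barrier to make the links move slowly. For each dyadic interval $I\subseteq\{0,\dots,T-1\}$, let $n_I$ be the number of links born in $I$, over all scales. If $n_I>0$, let $\nu_I(e)$ be the number of times their walks use $e$, divided by $k_hn_I$. At the last tick of $I$ we start a ramp with vector $\nu_I$ and duration $|I|$. These ramps have total final mass at most $\sum_I(|I|/T)^2\le2$.

By (10), for $p\in\{1,2\}$,

$$
\sum_{\text{living links born in }I}|\text{value}|^p\le\kappa\, n_I\sum_e\nu_I(e)\Big(\frac{|a_e^T\Delta|}{\ell_e}\Big)^p. \tag{12}
$$

### 4.2 Estimating the residuals

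Here lengths are those last passed to the link structure. Define the *load* of a vector $\Delta$ as

$$
M(\Delta):=\sum_{\text{living links}}\min\{1,\text{value}^2\}+\frac1d\sum_e\min\Big\{1,\Big(\frac{a_e^T\Delta}{\ell_e}\Big)^2\Big\}.
$$

Let $\delta':=\delta/(1+\log_2T)$.

**Lemma 4.2.1.** *With $\kappa nd$ operations of upkeep per period, the following query is answered with high probability. Given $\Delta$ and $M\ge M(\Delta)$, it returns in $\kappa d(M+n/T)$ operations a sparse vector that approximates every $a_e^T\Delta$ within $\delta'\ell_e$.*

*Proof.* For each power of two $k\le\kappa n$, keep the product of the sketch of Theorem 2.2.1 with the matrix whose rows are the vectors $(X_u-X_c)/\lambda$ of the living links. A birth or death costs $\kappa d$.

Given a query, use the first $k\ge64M/\delta'^2$. If this exceeds the number of links, evaluate them all. The $k$ largest values include all those above $1$ in magnitude, so the remaining values have squared norm at most $M$. After checking the candidates directly, we know exactly which links have $|\text{value}|>\delta'/8$, and we know their values. Call these links large. This output does not depend on the sketch unless the sketch fails. Comparison with a run that uses exact answers therefore justifies adaptive queries.

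Evaluate the orphans directly, and compute $X_c^T\Delta$ for all $c\in Z_h$. This costs $O(nd/T)$. Every other edge has a representation

$$
a_e=(X_u-X_c)-(X_v-X_{c'})+(X_c-X_{c'}), \tag{13}
$$

where $c=c'$ if it is local. We use the first two terms when their links are large, and the third when $|(X_c-X_{c'})^T\Delta|>\delta'\lambda/4$. The error is at most $\delta'\lambda/2\le\delta'\ell_e$. Each large link is involved in at most $d$ edges.

It remains to find the remote edges whose third term is large. For each scale, maintain the multigraph of their pairs $(c,c')$, without loops. Merge parallel edges, group them by multiplicity up to a factor of two, and apply Theorem 2.2.2 to each group.

In each piece, subtract the degree-weighted median from the numbers $X_c^T\Delta/\lambda$ and truncate them to $[-\delta'/8,\delta'/8]$. Call the results $\eta_c$. Cheeger's inequality gives

$$
\sum_c\deg(c)\,\eta_c^2\le\kappa\sum_{(c,c')}(\eta_c-\eta_{c'})^2.
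$$

Every wanted edge has an end with $|\eta_c|=\delta'/8$, so we scan the edges at these nodes. By (13), the right sides, summed over all pieces with multiplicities, are at most $\kappa dM$. This bounds the cost of the scan. Computing the medians costs $\kappa n/T$. □

**Proposition 4.2.1.** *With high probability, condition (7) is maintained in $\kappa nd$ operations per period.*

*Proof.* At tick $t$, let $J$ be the largest power of two dividing $t$, and query $\Delta=\tilde x_t-\tilde x_{t-J}$. Define $\tilde z$ as the estimate from tick $t-J$ plus the answer. Thus $\tilde z$ is $z(\tilde x_0)$ plus at most $1+\log_2T$ answers. Since lengths never decrease, (7) follows. Each answer is added once and removed at most once.

We now bound the loads. Since $\beta_e\ge1/(nd)$, inequality (9) bounds the edge part by $\kappa n(J/T)^2$. Each link younger than $4J$ ticks contributes at most $1$.

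For an older link, take the dyadic interval $I$ that contains its birth and for which its age lies in $[4|I|,8|I|)$. Then $|I|\ge J$, and the ramp of $I$ was complete by tick $t-J$. So $\beta\ge(|I|/T)^2\nu_I$ during all $J$ steps. By (9), (12) and the monotonicity of lengths, the links assigned to $I$ contribute at most $\kappa n_I(J/|I|)^2$. The algorithm can compute all these bounds.

Fix $J$ and sum over its at most $T/J$ queries. The edge parts total $\kappa n$. Each link is young in $O(1)$ queries. Each $I$ is used in $O(|I|/J)$ queries and so contributes at most $\kappa n_I$. Since $\sum_In_I\le\kappa n$, the loads over all $J$ total $\kappa n$. Lemma 4.2.1 completes the proof. □

### 4.3 Renewing the norm

A Euclidean norm is a *certificate at tick $t_1$* if

$$
\max_e\frac{|a_e^T\Delta|}{\ell_e(t_1)}\le\|\Delta\|_Q\le P\,N_{t_1}(\Delta)\quad\text{for all }\Delta, \tag{14}
$$

where $P=(dL)^{O(1)}$ is independent of $D$ and $T$. For large $c_0$, the initial norm $dc_0\|\cdot\|_2$ is a certificate at the first tick, because the box edges give $N_0(\Delta)\ge2c_0\|\Delta\|_1$.

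**Lemma 4.3.1.** *A certificate at tick $t_1$ satisfies $\|\Delta\|_Q\le D\|\Delta\|_t$, with $D=O(P^2L^4)$, from tick $t_1$ to the end of the following period.*

*Proof.* Put $\gamma_e:=\beta_e(t_1)/\ell_e(t_1)\le c_e$. By Lemma 3.2.2(i), $y_{e,\pm}\ge\gamma_e/10$ at tick $t_1$. In the units of that tick, (3) and Lemma 3.2.1 give

$$
\sum_iy_i(t_1)s_i(t)=O(L^3)\qquad\text{for all }t\ge t_1.
$$

Since $|z_e|\le\max_\pm s_{e,\pm}$, it follows that $N_{t_1}(x_t-x_{t_1})=O(L^3)$. By (14), $|z_e(x_t)|=O(PL^3)\,\ell_e(t_1)$. One change of units affects only the constant.

Doublings are legal, so the current lengths satisfy $\ell_e\le O(PL^3)\,\ell_e(t_1)+\beta_e/c_e$. Hence $\gamma_e\ell_e=O(PL^3)\beta_e$, and

$$
N_{t_1}(\Delta)\le O(PL^3)\,N_t(\Delta)\le O(PL^4)\,\|\Delta\|_t
$$

by (4) and the Cauchy–Schwarz inequality. □

It is thus enough to find one certificate in each period. Divide the period into $R$ *rounds* of $T/R$ ticks, where $R$ is a power of two and a large constant multiple of $dL$. Let $\Lambda$ be a large fixed power of $dL$, and require $T\ge RL$. At the first tick $t_0$ of a round, after step (e) or step 1, we do the following.

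1. Approximate $N_{t_0}$ by keeping the listed edges and sampling the others. Use Theorem 2.2.3 to obtain a Euclidean norm with $\|\Delta\|_{(0)}\le N_{t_0}(\Delta)\le O(d)\|\Delta\|_{(0)}$.
2. Draw $O(L)$ random sign vectors $\omega$ in an orthonormal basis of this norm, and query each $\omega/\Lambda$. Let $\mathcal C_1$ consist of the edges that receive an estimate of magnitude at least $\ell_e/4$.
3. Put $H:=\lceil\log_2(2nd)\rceil$. For $j=1,2,\dots$, while $\mathcal C_j\ne\emptyset$, let $\alpha_j:=1/(R^2H|\mathcal C_j|)$. Apply Theorem 2.2.3 to the vectors
$$\min\{c_e,\alpha_j/\ell_e(t_0)\}\,a_e,\qquad e\in\mathcal C_j,$$
and call the seminorm $\|\cdot\|_{(j)}$. Let $\mathcal C_{j+1}$ consist of the $\lfloor|\mathcal C_j|/2\rfloor$ edges with the largest $\chi_e$.
4. Start a ramp of duration $T/R$ whose final contribution is $\sum_j\alpha_j\mathbf 1_{\mathcal C_j}$. Its mass is at most $R^{-2}$.

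The round ends at $t_1=t_0+T/R$. It *succeeds* if

$$
\ell_e(t_1)\le\max\{30d\,\ell_e(t_0),\ \beta_e(t_1)/c_e\}\quad\text{for all }e. \tag{15}
$$

Only edges whose lengths changed need to be checked.

**Proposition 4.3.1.** *With high probability, the rounds of a period take $\kappa nd$ operations, at least one succeeds, and each successful round yields a certificate at its last tick.*

*Proof. Cost.* An unlisted term of $N_{t_0}$ is $\iota$-Lipschitz in $\|\cdot\|_Q$. By (Q),

$$
N_{t_0}(\Delta)\ge\|\Delta\|_{t_0}^2/\|\Delta\|_Q\ge\|\Delta\|_Q/D^2.
$$

Lemma 3.3.2 therefore shows that the approximation in step 1 is accurate within a factor of two. Its cost is negligible, as in Proposition 3.3.1.

Each queried vector has $N_{t_0}(\omega/\Lambda)=O(d^2/\Lambda)$. A link of age at least $2T/R$ belongs to an interval $I$ of length $T/R$ with $\beta\ge\nu_I/R^2$. Use (12) with $p=1$, and the inequality $\min\{1,z^2\}\le|z|$. The load is then at most $\kappa nR^2d^2/\Lambda$ plus the number of younger links. Each link is young at the start of $O(1)$ rounds, so the queries cost $\kappa nd$ in total.

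Since $\beta_e\ge1/(nd)$, we also have $|\mathcal C_1|=O(Lnd^3/\Lambda)$. For large $\Lambda$, steps 3 and 4 cost $O(n)$ over the period. This choice of $\Lambda$ does not involve $D$ or $T$.

*Certificate.* Suppose that the dual norm of $a_e$ with respect to $\|\cdot\|_{(0)}$ exceeds $\Lambda\ell_e(t_0)$. By the Paley–Zygmund inequality, each sign vector has $|a_e^T\omega|/\Lambda\ge\ell_e(t_0)/2$ with probability at least $3/16$. With high probability, therefore,

$$
|a_e^T\Delta|\le\Lambda\,\ell_e(t_0)\|\Delta\|_{(0)}\qquad(e\notin\mathcal C_1).
$$

Now let $e\in\mathcal C_j\setminus\mathcal C_{j+1}$. Then $\chi_e=O(d/|\mathcal C_j|)$. Also $\beta_e(t_1)\ge\alpha_j$, so $\min\{c_e,\alpha_j/\ell_e(t_0)\}\ge\alpha_j/\ell_e(t_1)$. Hence

$$
|a_e^T\Delta|\le O(dR^2H)\,\ell_e(t_1)\|\Delta\|_{(j)}.
$$

For large $\Lambda$, the norm $\Lambda\big(\sum_{j\ge0}\|\cdot\|_{(j)}^2\big)^{1/2}$ thus satisfies the first inequality in (14).

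Each $\|\Delta\|_{(j)}$, including $j=0$, is at most

$$
\sum_e\min\{c_e,\beta_e(t_1)/\ell_e(t_0)\}\,|a_e^T\Delta|.
$$

Under (15), this is at most $30d\,N_{t_1}(\Delta)$. The second inequality in (14) follows.

*Success.* Let $K_t:=\{\Delta:|a_e^T\Delta|\le\ell_e(t)\text{ for all }e\}$. These bodies are bounded, because of the box edges, and they increase with $t$. By the range of the lengths, their volume grows by a factor of at most $e^{O(dL)}$.

Suppose that (15) fails for $e$. Then $\ell_e(t_1)$ was set by a doubling at some tick $t$ of the round, and $|z_e(x_t)|\ge15d\,\ell_e(t_0)$. By Proposition 3.3.1, the vector $\Delta:=(x_t-x_{t_0})/6$ lies in $K_{t_1}$ and satisfies $|a_e^T\Delta|\ge2d\,\ell_e(t_0)$.

Let $S$ be the $(d-1)$-dimensional volume of $K_{t_0}\cap a_e^\perp$. By Brunn's theorem, this central section is the largest of the parallel sections, so

$$
\operatorname{vol}K_{t_0}\le2S\ell_e(t_0)/\|a_e\|_2.
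$$

The double cone over the section with apexes $\pm\Delta$ lies in $K_{t_1}$ and has volume at least $4S\ell_e(t_0)/\|a_e\|_2$. Each failed round thus doubles the volume, and fewer than $R$ rounds fail. □

*Proof of Theorem 1.0.1.* Choose $R$ and $\Lambda$, which determine $P$ and $D$. Then choose $T$, and finally $C_0$. The ramps of Sections 4.1 and 4.3 satisfy the requirements for (4).

We proceed by induction over the ticks. Lemma 4.3.1 gives (Q) at each moment from the doublings already made. The step in Proposition 3.3.1 then gives (6) and (9). Proposition 4.2.1 gives (7), which makes the next doublings legal. Proposition 4.3.1 provides the norm for the next period. A union bound covers all failure events, and we stop the run if it exceeds its budget.

Each period costs $\kappa nd$ operations and halves $\mu$ in the original units. After $O(L)$ periods, (6) and Lemma 3.2.1 give $f(\tilde x)-f^*\le\epsilon/2$ in those units. We return the projection of $\tilde x$ onto $B$. In terms of the original parameters, the quantity $nd$ is $O(m+nd)+(dL)^{O(1)}$, which gives the stated bound. □

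## 5 Applications

### 5.1 Linear programming-based ranking

Let $(x_l,y_l)$, $l=1,\dots,n$, be labeled examples. Suppose that the scoring function is a nonnegative combination of $d$ kernel functions, centered at a chosen set $\mathcal S$ of examples. Put $X_l:=(y_jK(x_l,x_j))_{j\in\mathcal S}$. The ranking LP treated by Chen and Burer (2011) then reads

$$
\min_{\alpha\ge0}\ \sum_j\alpha_j+C\sum_{(i,j)}w_{ij}\big(1-(X_i-X_j)^T\alpha\big)^+. \tag{LPR}
$$

Their bound $\theta=C\sum w_{ij}$ confines the optimal solutions to $[0,\theta]^d$, so (LPR) is an instance of (P).

Suppose that $\Theta(n^2)$ pairs have their own weights, and that the data and $1/\epsilon$ are bounded by a polynomial in $n$. Theorem 1.0.1 then solves (LPR) in $n^{2+o(1)}$ operations whenever $d\le n^{c}$, for an absolute constant $c>0$. Reading the weights already takes order $n^2$ operations. The earlier bounds in Section 1 give $n^2\sqrt d$.

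The same argument covers the linear ranking support vector machine on any weighted preference graph. There $g(x)=\|x\|_2^2/2$, the optimum has norm at most $\sqrt{2\theta}$, and we continue $g$ with linear growth outside a ball that contains $B$.

### 5.2 Difference constraints on linear scores

Consider minimizing $g$ over $B$ subject to $m$ constraints $(X_u-X_v)^Tx\le b_e$, under Assumption 1.0.1, and suppose that the constraints are feasible. They include monotonicity requirements and the Lipschitz conditions of individual fairness (Dwork et al., 2012) for linear scores.

Give every constraint the weight $(1+2\sqrt d\,U^2)/\epsilon$. This changes $L$ by only a constant factor. Since $g$ varies by at most $2\sqrt d\,U^2$ on $B$, an $\epsilon$-solution of (P) violates each constraint by at most $\epsilon$. Its value of $g$ exceeds the constrained optimum by at most $\epsilon$. Theorem 1.0.1 finds such a point within the same operation bound.

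## 6 Conclusion

On tall data, the ranking LP with arbitrary listed preferences can be solved to high accuracy in time almost linear in its input, without forming its constraint matrix. The main observation is that a step toward an optimal solution shrinks no slack faster than it shrinks the gap. Guards that only rise relative to the smoothing parameter are therefore compatible with convergence, and the graph of tight edges only loses edges.

The result is a bound on arithmetic operations, and we make no claim about practical performance. It remains open whether the factor $2^{O(\sqrt{\log d})}$ can be removed, and whether the additive term can be reduced enough to help with full kernel matrices.
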